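\documentclass[a4paper]{amsart}
\usepackage{amsmath,amssymb,amsthm,geometry,hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}

\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\renewcommand{\P}{\mathbb P}
\newcommand{\B}{\mathcal B}
\newcommand{\Cc}{\mathcal C}
\newcommand{\Risk}{\mathcal R}
\newcommand{\eps}{\varepsilon}
\renewcommand{\d}{\,\mathrm d}
\DeclareMathOperator{\vol}{vol}
\DeclareMathOperator{\diam}{diam}

\begin{document}

\title[Sharp a priori estimates for classification]{Sharp a priori estimates for multi-class classification using two-layer neural networks}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
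We determine the minimax error for $k$-class problems of complexity $Q$ in Barron space, up to constants which depend only on the dimension. It is attained by minimizing path-norm regularized cross-entropy. The error grows like a power of $k$ up to an explicit threshold, beyond which its order does not depend on $k$.
\end{abstract}

\maketitle

\section{Introduction}

E and Wojtowytsch \cite{EW} measure the difficulty of a classification problem by the Barron norm $Q$ needed to separate its classes with margin one. For two-layer networks which minimize a regularized empirical risk over $n$ samples, they prove a priori estimates whose statistical part decays like $n^{-1/2}$ and grows linearly in the number $k$ of classes.

In this article, we find the optimal dependence on $n$, $Q$, $k$ and the confidence level $1-\delta$ simultaneously. In every dimension $d\geq2$, the minimax probability of misclassification has the exact order
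\begin{equation}\label{eq rate}
\min\left\{1,\frac{D(k,Q)+\log(1/\delta)}n\right\},\qquad
D(k,Q)=\min\left\{k^{\frac3{d+3}}\,Q^{\frac{2d}{d+3}},\ Q^{\frac{2d(d+2)}{d^2+2d+9}}\right\},
\end{equation}
for all $k\ge2$, all $\delta\le1/100$ and all $Q$ above a dimensional constant. For instance, $D(k,Q)=\min\{\sqrt k\,Q,\ Q^{5/4}\}$ if $d=3$. The rate is attained by the minimizers of the cross-entropy functionals of \cite{EW}, with a penalty parameter which does not depend on $Q$. Unlike in \cite{EW}, we do not track how constants depend on $d$.

Three lines of earlier work are closest to ours.
\begin{enumerate}
\item Margin bounds \cite{SFBL,SST} give the fast rate $Q^2/n$, up to logarithms, for separable binary problems. Covering numbers in $\ell^\infty$ reduce the dependence on $k$ to a logarithm for kernel classes under a Euclidean constraint \cite{LDZK}. The benchmark set by these methods is thus $Q^2/n$. The rate \eqref{eq rate} is smaller by a power of $Q$, uniformly in $k$.

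\item The exponent $2d/(d+3)$ is known from the metric entropy and approximation theory of scalar Barron functions \cite{SX,Siegel}. Applied to each output, such estimates lead to the first term of $D$. They cannot give the second term, and they do not show that the power of $k$ is needed for classification, where only the largest output matters.

\item Almost optimal rates close to $1/n$ are known for binary problems with a Barron-regular decision boundary under geometric margin conditions \cite{GP}. That model involves neither $Q$ nor $k$.
\end{enumerate}
Our main contributions are the second term of $D$ and the matching lower bound for every $k$. We are not aware of earlier versions of either. The upper bound rests on a structural fact: data space can be covered by small ellipsoids, on each of which only a short list of labels competes for the maximum.

In Section \ref{section complexity} we fix the setting and prove the lower bound. Section \ref{section counting} constructs the short lists and uses them to count classifiers. The a priori estimates follow in Section \ref{section a priori}. An auxiliary entropy estimate is proved in the appendix.

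\subsection{Notation}
Throughout, $d,k\ge2$, $Q\geq1$, $X=[-1,1]^d$, $[k]=\{1,\dots,k\}$ and $\sigma(t)=t_+=\max\{t,0\}$. Constants $c,C>0$ depend only on $d$. The Euclidean norm is $|\cdot|$ and its closed unit ball in $\R^d$ is $B$. We write $\|f\|_E=\sup_E|f|$, and $\|h\|_\infty=\max_j\|h_j\|_X$ for vector-valued $h$. For an ellipsoid $E$, we denote by $tE$ its dilation about its center and set $E^*=9d\,E$. Finally,
\[
p=\frac{2d}{d+3},\qquad K=K(Q)=Q^{\frac{2d(d-1)}{d^2+2d+9}},\qquad N=Q^{\frac{2d(d+2)}{d^2+2d+9}},
\]
so that $D(k,Q)=\min\{k^{1-p/2}Q^p,N\}=\min\{k,K\}^{1-p/2}Q^p$.

\section{Complexity of multi-class classification}\label{section complexity}

\subsection{Preliminaries}
Let $\Theta$ be the set of affine functions $\theta(x)=w^Tx+b$ with $|w|_{\ell^1}+|b|=1$. The Barron ball $\B_Q^k$ consists of the functions
\begin{equation}\label{eq representation}
h:\R^d\to\R^k,\qquad h(x)=\int a\,\sigma(\theta(x))\d\nu(a,\theta),
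\end{equation}
where $\nu$ is a probability measure on $\{a\in\R^k:|a|\le Q\}\times\Theta$. By homogeneity and reweighting, these are exactly the functions with a representation $\E[a\,\sigma(w^Tx+b)]$ whose path-norm $\E[|a|(|w|_{\ell^1}+|b|)]$ is at most $Q$, as in \cite{EW}. Given \eqref{eq representation}, set $q_j=(\int a_j^2\d\nu)^{1/2}$. Then
\begin{equation}\label{eq components}
h_j\in\B^1_{q_j},\qquad \|h_j\|_X\le q_j,\qquad \sum_jq_j^2\le Q^2 .
\end{equation}

\begin{definition}
The \emph{margin} of $h$ is $\gamma_h(x,y)=h_y(x)-\max_{j\ne y}h_j(x)$. A distribution $\P$ on $X\times[k]$ is a classification problem of \emph{complexity at most $Q$} if $\gamma_{h^*}\ge1$ holds $\P$-almost surely for some $h^*\in\B_Q^k$.
\end{definition}

This is the setting of \cite[Section 3]{EW}, on the unit cube and with the standard basis vectors as labels. The misclassification probability of $h$ is $\P(\gamma_h\le0)$, where ties count as errors.

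\subsection{Two-layer neural networks}
We need two approximation results. The first is Maurey's sampling argument, in a form which does not involve $k$.

\begin{lemma}[Direct approximation]\label{lemma approximation}
For $h\in\B_Q^k$ and $m\geq1$, there is a network $h^m=\frac1m\sum_{l=1}^ma_l\,\sigma(\theta_l)$ with $|a_l|\le Q$, $\theta_l\in\Theta$ and $\|h-h^m\|_\infty\le4Q\sqrt{(d+1)/m}$.
\end{lemma}

\begin{proof}
Sample $(a_l,\theta_l)$ independently from $\nu$, and let $\chi_l$ be independent random signs. Symmetrization and the contraction principle \cite[Theorem 4.12]{LT} give
\[
\E\|h_j-h^m_j\|_X^2\le\frac{16}{m^2}\,\E\Big\|\sum_l\chi_l|a_{lj}|\,\theta_l\Big\|_X^2\le\frac{16(d+1)q_j^2}m,
\]
since an affine function is bounded on $X$ by $\sqrt{d+1}$ times the Euclidean norm of its coefficients. Now sum over $j$.
\end{proof}

\begin{lemma}[Uniform nets]\label{lemma net}
For $0<\eps\le Q$, the ball $\B_Q^k$ has an $\eps$-net for $\|\cdot\|_\infty$ of log-cardinality at most $Ck^{1-p/2}(Q/\eps)^p$.
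\end{lemma}

\begin{proof}
Let $M=\lfloor(Q/\eps)^2\rfloor$ and assume first that $k\le M$. The integers $n_j=\lceil q_j\sqrt k/Q\rceil$ satisfy $\sum n_j\le2k$ and $\sum n_j^p\le\sum n_j^2\le4k$. There are at most $8^k$ such sequences. For each of them, Lemma \ref{lemma scalar} gives a product net of log-cardinality at most
\[
C\sum_j\Big(\frac{n_jQ}{\eps\sqrt k}\Big)^p\le Ck^{1-p/2}(Q/\eps)^p.
\]
The right hand side also dominates $k$. If $k>M$, at most $M$ components have $q_j>\eps$, and the others may be replaced by zero. Choosing $M$ components adds $\log\binom kM\le M\log(ek/M)\le Ck^{1-p/2}M^{p/2}$ to the bound from the first case.
\end{proof}

\subsection{Lower bounds}
We interleave many binary problems on shifted lattices. The point of the construction is that the lattice to which a data point belongs can be recognized coordinate by coordinate, at small cost in norm.

\begin{lemma}[Shattered sets]\label{lemma shattering}
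Let $Q\geq C$. There are at least $cD(k,Q)\ge2$ points in $X$, each with two candidate labels, such that every choice among the candidates is realized with margin at least $1$ by a function in $\B_Q^k$.
\end{lemma}

\begin{proof}
{\bf Step 1.} A smooth, compactly supported $f$ with values in a Euclidean space agrees on $X$ with a function of path-norm at most $C\|f\|_{H^{(d+3)/2}}$. In the scalar case this is the embedding of \cite{MSX}, and the proof does not see the target dimension. Indeed, Fourier inversion gives
\[
f(x)=c\int_{S^{d-1}}g_w(w^Tx)\d w,\qquad g_w(t)=\int_\R\hat f(rw)\,|r|^{d-1}e^{irt}\d r,
\]
and Plancherel's identity gives $\int\|g_w\|_{H^2(\R)}^2\d w\le C\|f\|^2_{H^{(d+3)/2}}$. For $|t|\le d$,
\[
g_w(t)=g_w(-d)\,\sigma(1)+g_w'(-d)\,\sigma(t+d)+\int_{-d}^dg_w''(b)\,\sigma(t-b)\d b .
\]
This represents $g_w(w^Tx)$ on $X$ with path-norm at most $C\|g_w\|_{H^2}$.

{\bf Step 2.} Let $M,T\geq1$ be integers with $2M^d\le k$. Consider the points $x_z=z/(MT)$ for $z\in\{0,\dots,MT-1\}^d$. The \emph{type} of $x_z$ is $v=z\bmod M$, and its candidate labels are $(v,+)$ and $(v,-)$. Fix signs $\chi_z$ and a smooth $\varphi:\R^d\to[0,1]$ with support in $\frac13B$ and $\varphi(0)=1$. Put
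\[
f_v(x)=\sum_{z\equiv v}\chi_z\,\varphi\big(T(x-x_z)\big).
\]
The $T^d$ summands have disjoint supports. Thus $|f_v|\le1$ and $\|f_v\|_{H^s}\le C_sT^s$, first for integer $s\geq 0$ and then by interpolation.

For a residue $u$ modulo $M$, let $\phi_u$ be the sum of the hat functions $(1-|MTt-i|)_+$ over $0\le i<MT$ with $i\equiv u$. Define
\[
h_{(v,\pm)}(x)=3\sum_{l=1}^d\phi_{v_l}(x_l)\pm f_v(x),
\]
and let all unused components vanish. At a point $x_z$ of type $v$, the component $(v,\chi_z)$ equals $3d+1$ and all others are at most $3d-1$.

There are $dMT$ hat functions. Each has path-norm at most $CMT$ and occurs in $2M^{d-1}$ components. Together with Step 1, this shows that $h$ agrees on $X$ with a function of path-norm at most
\begin{equation}\label{eq construction}
C_1M^{d/2}\big(M^{3/2}T^2+T^{(d+3)/2}\big).
\end{equation}

{\bf Step 3.} Set $Q_1=Q/(2C_1)\geq1$ and
\[
M=\max\Big\{1,\Big\lfloor\big(\tfrac12\min\{k,K(Q_1)\}\big)^{1/d}\Big\rfloor\Big\},\qquad T_1=(Q_1^2M^{-d})^{\frac1{d+3}},\qquad T=\lfloor T_1\rfloor .
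\]
The inequality $M^d\le K(Q_1)$ is equivalent to $M^3\le T_1^{d-1}$. Hence $T\geq1$, and \eqref{eq construction} is at most $2C_1M^{d/2}T_1^{(d+3)/2}=Q$. The number of points is $(MT)^d\ge cM^{3d/(d+3)}Q^p\ge cD(k,Q)$.
\end{proof}

\begin{theorem}[Minimax lower bound]\label{theorem lower}
Let $Q\ge C$, $n\geq1$ and $0<\delta\le1/100$. For every learning rule there is a problem of complexity at most $Q$ on which, with probability greater than $\delta$ over $n$ iid samples, the learned classifier has error at least
\[
c\,\min\left\{1,\frac{D(k,Q)+\log(1/\delta)}n\right\}.
\]
\end{theorem}

\begin{proof}
We use the classical lower bound of \cite{BEHW,EHKV}. If a binary class shatters $V\ge2$ points, $\eps\le1/8$ and $\delta\le1/100$, then a rule which achieves error at most $\eps$ with probability $1-\delta$ for all realizable distributions needs at least $c_0(V+\log(1/\delta))/\eps$ samples, with $c_0>0$ universal. Apply this on the points of Lemma \ref{lemma shattering}. A prediction other than the two candidates is always wrong, so it can be replaced by a candidate without increasing the error.
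\end{proof}

\section{Counting large-margin classifiers}\label{section counting}

\subsection{Covering by ellipsoids}
The next lemma is a functional version of the economical covering of a convex body by Macbeath regions. Counting such regions by pairing them with polar bodies is an idea from \cite{AAFM}.

\begin{lemma}\label{lemma cover}
Let $\Phi(x)=|x|^2/2+\Phi_0(x)$, where $\Phi_0$ is convex and $8$-Lipschitz on $\R^d$. For every $s\in(0,1]$, there is a family $\mathcal E_s$ of at most $Cs^{-d}$ ellipsoids with centers in $B$ which covers $B$, such that the following hold.
\begin{enumerate}
\item If $E\in\mathcal E_s$ has center $z$ and $\xi\in\partial\Phi(z)$, then $\Phi(x)-\Phi(z)-\xi^T(x-z)\le s^2$ on $27d^2E$.
\item If $s'\le s$, then each $F\in\mathcal E_{s'}$ meets at most $C$ ellipsoids $E\in\mathcal E_s$, and $F\subseteq E^*$ for each of them.
\end{enumerate}
\end{lemma}

\begin{proof}
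Let $\eps=s^2$ and let $\Phi^*$ be the Legendre transform of $\Phi$. Put
\[
G(x,\xi)=\Phi(x)+\Phi^*(\xi)-x^T\xi\geq0,\qquad V(x)=\{\xi:G(x,\xi)\le\eps\}.
\]
The set $V(x)$ is a convex body, so $\|v\|_x=\eps^{-1}\max_{\xi,\xi'\in V(x)}(\xi-\xi')^Tv$ is a norm. Write $B_x(r)=\{x+v:\|v\|_x\le r\}$. For $\xi_0\in\partial\Phi(x)$ we have $G(x,\xi_0)=0$, and convexity gives
\begin{equation}\label{eq dilation}
\{\xi:G(x,\xi)\le t\eps\}\subseteq\xi_0+t\,(V(x)-\xi_0)\qquad\text{for }t\ge1.
\end{equation}

{\bf Step 1.} Let $\|v\|_x\le1/2$. By \eqref{eq dilation}, $|(\xi-\xi_0)^Tv|\le\frac12\max\{\eps,G(x,\xi)\}$ for all $\xi$. Moreover,
\[
G(x+v,\xi)=G(x+v,\xi_0)+G(x,\xi)-(\xi-\xi_0)^Tv.
\]
Taking $\xi\in\partial\Phi(x+v)$ yields
\begin{equation}\label{eq flat}
\Phi(x+v)-\Phi(x)-\xi_0^Tv=G(x+v,\xi_0)\le\eps/2 .
\end{equation}
The same identity now shows that if one of $G(x,\xi)$ and $G(x+v,\xi)$ is at most $\eps$, then the other is at most $2\eps$. By \eqref{eq dilation}, the norms at $x$ and $x+v$ agree within a factor $2$.

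{\bf Step 2.} Let $r=1/(270d^3)$ and consider disjoint sets $B_z(r)$ with $z\in B$. They lie in $2B$ by \eqref{eq flat}. John's theorem gives $\vol B_x(1)\cdot\vol V(x)\ge c\eps^d$, so Step 1 implies
\[
\int_{B_z(r)}\vol V(x)\d x\ge c\eps^d .
\]
On the other hand, $V(x)\subseteq CB$ for $x\in2B$. For fixed $\xi$, the function $G(\cdot,\xi)$ is $1$-strongly convex with minimum zero, so $\{x:G(x,\xi)\le\eps\}$ lies in a ball of radius $\sqrt{2\eps}$. By Fubini's theorem, $\int_{2B}\vol V(x)\d x\le C\eps^{d/2}$. Thus there are at most $Cs^{-d}$ disjoint sets.

{\bf Step 3.} Take a maximal disjoint family. If two balls of radius at most $1/2$ meet, the norms at their centers agree within a factor $4$. Hence the sets $B_z(5r)$ cover $B$. By John's theorem, there are ellipsoids $E_z$ centered at $z$ with $B_z(5r)\subseteq E_z\subseteq B_z(R)$, where $R=5\sqrt d\,r$. As $27d^2R\le1/2$, claim (1) follows from \eqref{eq flat}.

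By \eqref{eq dilation}, the norms do not increase when $\eps$ increases. Thus an ellipsoid $F\in\mathcal E_{s'}$ with center $z'$ lies in the ball $B_{z'}(R)$ formed with $\eps=s^2$. If it meets $E_z$, then $F\subseteq B_z(9R)\subseteq E_z^*$. Also $B_z(r)\subseteq B_{z'}(9R)$, and these two sets have comparable volume. Since the $B_z(r)$ are disjoint, (2) follows.
\end{proof}

\subsection{Localization}
Fix $h\in\B_Q^k$ with a representation \eqref{eq representation}. For an ellipsoid $E$, let $o_E(\theta)=\|\theta\|_{E^*}$ if $\theta$ takes both signs on $E^*$, and $o_E(\theta)=0$ otherwise. Neurons with $o_E(\theta)=0$ are affine on $E^*$.

\begin{definition}
An ellipsoid $E$ is \emph{$\rho$-thin} if $\diam E^*\le\rho$ and $\int o_E\d\nu\le\rho^2$. A pair $(E,J)$ with $J\subseteq[k]$ is a \emph{$(\rho,\Lambda)$-cell} if $E$ is $\rho$-thin and there is one affine function $\alpha$ with $\|h_j-\alpha\|_{E^*}\le\Lambda\rho^2$ for all $j\in J$. A label $j$ is \emph{$\eps$-good at $x$} if $h_j(x)\ge\max_{i\in[k]}h_i(x)-\eps$.
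\end{definition}

If $E$ is $\rho$-thin, then
\begin{equation}\label{eq variance}
o_E\le\rho\qquad\text{and}\qquad\int o_E^2\d\nu\le\rho^3.
\end{equation}
The key observation is that adding one common function makes all but a few components of $h$ almost convex. Lemma \ref{lemma cover} can then be applied to their upper envelope. Set $\kappa=(3d)^{-2}$.

\begin{lemma}[Subdivision of cells]\label{lemma subdivision}
Let $(E,J)$ be a $(\rho,\Lambda)$-cell and $\tau\in(0,1]$. There is a set $H\subseteq J$ with $|H|\le3d\,Q^2/(\Lambda^2\tau)$, and for each $t\in[\tau,1]$ a family of at most $Ct^{-d}$ $(t\rho,\Lambda)$-cells $(F,J_F)$, with the following properties.
\begin{enumerate}
\item The ellipsoids $F$ cover $E$, and $F^*\subseteq E^*$.
\item A label in $J$ which is $\kappa\Lambda(t\rho)^2$-good at a point of $F$ belongs to $J_F\cup H$.
\item If $t'\le t$, an ellipsoid $F$ of the family for $t'$ meets at most $C$ ellipsoids $F'$ of the family for $t$, and $F\subseteq(F')^*$ for each of them.
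\end{enumerate}
\end{lemma}

\begin{proof}
{\bf Step 1.} Use affine coordinates in which $E=B$. Let $\nu'$ be the restriction of $\nu$ to $\{o_E>0\}$. On this set, $|\nabla\theta|\le o_E(\theta)$ in the new coordinates. Put $\tau_0=\tau/(3d)$ and
\[
H=\Big\{j\in J:\int a_j^2\,o_E\d\nu>\tau_0\Lambda^2\rho^2\Big\}.
\]
The integrals sum to at most $Q^2\rho^2$, which proves the bound on $|H|$. For $j\in J\setminus H$, define functions on $\R^d$ by
\[
u=\frac1{\rho^2}\int\sigma(\theta)\d\nu',\qquad
v_j=\frac1{\Lambda\rho^2}\int(|a_j|-\Lambda)_+\,\sigma(\theta)\d\nu',\qquad
f_j=\alpha_j+\frac1{\Lambda\rho^2}\int a_j\,\sigma(\theta)\d\nu'.
\]
Here $\alpha_j$ is the affine function for which $f_j=(h_j-\alpha)/(\Lambda\rho^2)$ on $E^*$.

The function $u$ is convex and $1$-Lipschitz. Since $(|a_j|-\Lambda)_+\le a_j^2/\Lambda$, the function $v_j$ is $\tau_0$-Lipschitz. By Cauchy--Schwarz, $\int|a_j|\,o_E\d\nu\le\Lambda\rho^2$. Hence $\|\alpha_j\|_B\le2$ and $f_j$ is $3$-Lipschitz. Finally, $f_j+u+v_j$ is convex because $a_j+\Lambda+(|a_j|-\Lambda)_+\ge0$.

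Let $g_j=f_j+u+|x|^2/2$. For $x_0\in2B$, choose $\xi\in\partial(f_j+u+v_j)(x_0)$ and set
\[
l_{j,x_0}(x)=g_j(x_0)-\tau_0^2/2+(\xi+x_0)^T(x-x_0).
\]
Then $g_j(x)-l_{j,x_0}(x)\ge\frac12|x-x_0|^2-\tau_0|x-x_0|+\frac12\tau_0^2\ge0$. The supremum $\Psi$ of all these affine functions is therefore convex and $7$-Lipschitz, and
\begin{equation}\label{eq envelope}
\Psi\le\max_{j\in J\setminus H}g_j\le\Psi+\tau_0^2/2\qquad\text{on }2B.
\end{equation}
If $J=H$, we take $\Psi=0$ instead, and the sets $J_F$ below are empty.

{\bf Step 2.} Apply Lemma \ref{lemma cover} to $\Phi_0=u+\Psi$ with $s=t/(3d)\ge\tau_0$. As $\Phi_0$ does not depend on $t$, claim (3) holds. Let $F\in\mathcal E_s$ have center $z$. On $27d^2F$, the three convex functions $|x|^2/2$, $u$ and $\Psi$ exceed their supporting affine functions at $z$ by at most $s^2$ in total. In particular, $27d^2F\subseteq z+tB\subseteq2B$. This proves (1), and $\diam F^*\le t\rho$ in the original coordinates.

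Let $e_1,\dots,e_d$ be the semi-axis vectors of $F^*$, multiplied by $3\sqrt d$. Suppose that $\theta$ takes both signs on $F^*$, and let $r=\|\theta-\theta(z)\|_{F^*}$. Then $|\theta(z)|\le r$, and $|e_i^T\nabla\theta|\ge3r$ for some $i$. For this $i$,
\[
\sigma(\theta(z+e_i))+\sigma(\theta(z-e_i))-2\sigma(\theta(z))=\big(|e_i^T\nabla\theta|-|\theta(z)|\big)_+\ge2r\ge o_F(\theta).
\]
Such a $\theta$ also has $o_E(\theta)>0$. Summing over $i$ and integrating against $\nu'$, we obtain $\int o_F\d\nu\le2ds^2\rho^2\le(t\rho)^2$. Thus $F$ is $t\rho$-thin.

{\bf Step 3.} Let $J_F$ consist of the labels in $J\setminus H$ which are $\Lambda\rho^2s^2$-good somewhere in $F$. As $s^2=\kappa t^2$, claim (2) holds. Let $\beta$ and $\beta'$ be supporting affine functions at $z$ of $\Psi$ and of $u+|x|^2/2$. If $j\in J_F$ is good at $x_0\in F$, then \eqref{eq envelope} gives
\[
(l_{j,x_0}-\beta)(x_0)\ge-\tfrac32s^2,\qquad l_{j,x_0}-\beta\le g_j-\beta\le\tfrac32s^2\quad\text{on }27d^2F.
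\]
For $x\in F^*$, the reflected point $2x_0-x$ lies in $27d^2F$, so
\[
(g_j-\beta)(x)\ge(l_{j,x_0}-\beta)(x)=2(l_{j,x_0}-\beta)(x_0)-(l_{j,x_0}-\beta)(2x_0-x)\ge-\tfrac92s^2.
\]
Hence $\|f_j-(\beta-\beta')\|_{F^*}\le\frac{11}2s^2\le t^2$ for all $j\in J_F$, and $(F,J_F)$ is a $(t\rho,\Lambda)$-cell.
\end{proof}

\subsection{Short lists of labels}
Assume that $Q$ exceeds a large dimensional constant. From now on, let
\[
\ell=Q^{-\frac6{d^2+2d+9}},\qquad\tau=\ell^{\frac{d-1}3},\qquad\Lambda=(\ell\tau)^{-2}.
\]
Comparing exponents, we find that
\begin{equation}\label{eq scales}
K=\tau^{-d}=\frac{Q^2}{\Lambda^2\tau},\qquad N=K\ell^{-d}=Q^2\ell^3,\qquad Q\ell^2=\tau^{-\frac{d+3}2}.
\end{equation}
We will show that $CK$ labels suffice on each of $C\ell^{-d}$ ellipsoids. Naming these labels one at a time would cost a logarithm, so we select them through a hierarchy of scales. Let $A=1+2/\kappa$ and $\omega=16A^{2d}$, and let $I$ be the largest integer with $\zeta:=\omega^I\le\ell^{-1/24}$. For $0\le i\le I$, set
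\[
\rho_i=\omega^i\ell,\qquad\eps_i=\tfrac18A^{-i-1},\qquad\Lambda_i=\omega^{-i/2}\Lambda .
\]
Set also $\rho_-=\ell/\zeta$ and $\Lambda'=\tau^{1/4}\Lambda$. Then
\begin{equation}\label{eq room}
Q^c\le2^I\le\zeta\le\tau^{-1/8},\qquad\rho_I\le1,\qquad\eps_I\ge1/Q,\qquad\Lambda'\le\Lambda_i,\qquad\kappa\Lambda'\ell^2\ge1.
\end{equation}
Call a set of labels \emph{$\eps$-complete at $x$} if it contains all labels which are $\eps_I$-good at $x$, or at least two labels which are $\eps$-good at $x$. This property passes to larger sets and to larger $\eps$.

\begin{lemma}[Short lists]\label{lemma lists}
There are indexed families of ellipsoids $\Cc_-,\Cc_0,\dots,\Cc_I$ in $CB$, and lists $S(F)\subseteq[k]$ for $F\in\Cc_0\cup\dots\cup\Cc_I$, with the following properties.
\begin{enumerate}
\item For $i\in\{-,0,\dots,I\}$, the family $\Cc_i$ consists of at most $C\rho_i^{-d}$ ellipsoids, which are $\rho_i$-thin. Each ellipsoid is assigned a \emph{root} in $\Cc_I$, and members of $\Cc_I$ are their own roots. The members of $\Cc_i$ with root $E$ cover $E$.
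\item For $0\le i\le I$ and $F\in\Cc_i$, we have $|S(F)|\le C2^{-i}N\rho_i^d$.
\item For $0\le i<I$, each $F\in\Cc_i$ has at most $C$ \emph{parents} $F'\in\Cc_{i+1}$. They have the same root as $F$ and satisfy $F\subseteq(F')^*$. The union of their lists contains $S(F)$.
\item Each $x\in X$ lies in some $F\in\Cc_0$, and in its root, such that $S(F)$ is $\frac18$-complete at $x$.
\end{enumerate}
\end{lemma}

\begin{proof}
{\bf Step 1: Ellipsoids.} Let $\rho=18d^{3/2}$. The ball $\sqrt d\,B$ and the labels with $q_j\le\Lambda'$ form a $(\rho,\Lambda')$-cell, with $\alpha=0$. There are at most $(Q/\Lambda')^2\le K$ other labels.

Subdivide seven times in succession by Lemma \ref{lemma subdivision}, with $\tau^{1/2}$ in place of $\tau$ and $t=(\rho_I/\rho)^{1/7}$. This is admissible because $\tau^{1/2}\le\ell^{1/6}\le t\le1$ for large $Q$. By \eqref{eq scales}, each subdivision sets aside at most $3dK$ labels. We obtain at most $C\rho_I^{-d}$ $(\rho_I,\Lambda')$-cells $(E,J_E)$, whose ellipsoids form $\Cc_I$.

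Apply the lemma once more to each $(E,J_E)$, again with $\tau^{1/2}$. Use all the values $t=\rho_i/\rho_I\ge\zeta^{-2}\ge\tau^{1/2}$, where $i\in\{-,0,\dots,I-1\}$. This gives the $(\rho_i,\Lambda')$-cells $(F,J_F)$ with root $E$, and proves (1). The parents of $F\in\Cc_i$ are the members of $\Cc_{i+1}$ with the same root which meet $F$.

Let $H_E$ collect all labels set aside on the way to $E$ and in this last subdivision. Then $|H_E|\le CK$. Given $x\in X$, follow a chain of cells containing $x$ down to a root $E$. Since $\kappa\Lambda'\ell^2\ge1$, the following holds for every $F\in\Cc_0\cup\dots\cup\Cc_I$ with root $E$ and $x\in F$:
\begin{equation}\label{eq good}
\text{every label which is $1$-good at $x$ lies in }J_F\cup H_E .
\end{equation}

{\bf Step 2: Lists.} We proceed from $i=I$ down to $i=0$. Let $F\in\Cc_i$ have root $E$. Its \emph{pool} is $[k]$ if $i=I$, and the union of the lists of its parents otherwise. Regard $(F,J_F)$ as a $(\rho_i,\Lambda_i)$-cell and apply Lemma \ref{lemma subdivision} with both $\tau$ and $t$ replaced by
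\[
t_i=\tau\,\omega^{-3i/4}(\eps_i/\kappa)^{1/2}\le1,\qquad\text{so that}\qquad\kappa\Lambda_i(t_i\rho_i)^2=\eps_i .
\]
We obtain a set $H'$ and subcells $(G,J_G)$. Put into $S(F)$ all labels of the pool which lie in $H_E\cup H'$. For each subcell, add two labels of the pool which lie in $J_G$, or all of them if there are fewer than two. Then (3) holds. Moreover,
\[
|S(F)|\le C\Big(K+\frac{Q^2}{\Lambda_i^2t_i}+t_i^{-d}\Big)\le CKA^{id/2}\big(\omega^{7i/4}+\omega^{3id/4}\big)\le CK\omega^{id}2^{-i},
\]
because $\max\{\frac74,\frac{3d}4\}\le d-\frac14$ and $\omega^{1/4}=2A^{d/2}$. By \eqref{eq scales}, this is (2).

{\bf Step 3: Completeness.} Fix $x$ and $E$ as in \eqref{eq good}. We show by descending induction that $S(F)$ is $A\eps_i$-complete at $x$ whenever $F\in\Cc_i$ has root $E$ and contains $x$. For $i=0$ this gives (4).

The pool of $F$ is $\eps_i$-complete at $x$. This is clear for $i=I$. For $i<I$, some parent contains $x$, and $A\eps_{i+1}=\eps_i$. If $S(F)$ retains every $\eps_i$-good label of the pool, we are done. Otherwise, let $j$ be such a label which was dropped, and let $G$ be a subcell containing $x$. As $j\notin H_E\cup H'$, we have $j\in J_F$ by \eqref{eq good}, and then $j\in J_G$. Hence two other labels of $J_G$ were retained. Their values at $x$ differ from $h_j(x)$ by at most $2\Lambda_i(t_i\rho_i)^2=2\eps_i/\kappa$, so both are $A\eps_i$-good.
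\end{proof}

\subsection{The number of margin sets}
It remains to encode the values of the listed components. A label may occur in many lists, and its norm must be paid for only once. We achieve this with the link between Gaussian small ball probabilities and metric entropy due to Kuelbs and Li \cite{KL}.

\begin{theorem}[Margin sets]\label{theorem counting}
Let $Q\geq1$ and $Y\subseteq[k]$ with $1\le|Y|\le5Q^2$. There is a family $\mathcal Z$ of Borel subsets of $X\times Y$ with $\log|\mathcal Z|\le C\,D(k,Q)$ such that for each $h\in\B_Q^k$, some $Z\in\mathcal Z$ satisfies
\[
\{\gamma_h\ge1\}\subseteq Z\subseteq\{\gamma_h>0\}\qquad\text{within }X\times Y.
\]
\end{theorem}

\begin{proof}
The sets $\{\gamma_{h'}\ge\frac12\}$, with $h'$ in a $\frac18$-net from Lemma \ref{lemma net}, give the bound $Ck^{1-p/2}Q^p$. We have to prove the bound $CN$.

Keep the components with $j\in Y$ or $q_j>\frac14$, and replace all others, if there are any, by a single constant component $\frac14$. By \eqref{eq components}, the resulting function $h'$ has between $2$ and $22Q^2$ components, and $\gamma_h-\frac12\le\gamma_{h'}\le\gamma_h$ on $X\times Y$. It suffices to treat $2h'$, whose path-norm is at most $3Q$. We list the labels of $Y$ first and take a union over the number of components. After renaming $3Q$ as $Q$, we may thus assume that $k\le Q^3$. By the first bound, we may also assume that $Q$ is large.

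Fix a grid $\Gamma\subseteq X$ with $|\Gamma|\le Q^C$ and a Borel map $\pi:X\to\Gamma$ with $|\pi(x)-x|\le Q^{-3}$. For each $h$, apply Lemma \ref{lemma lists} and put
\[
U=\{(x,j): x\in\Gamma\cap F\cap E\text{ and }j\in S(F)\text{ for some $F\in\Cc_0$ with root }E\}.
\]

{\bf Step 1: Sampling.} Draw $M=\lceil N/\zeta\rceil$ independent samples $(a_l,\theta_l)$ from $\nu$. Let $\hat\nu$ be their empirical measure and $h^M$ the associated network. On $F^*$, the difference $h_j-h_j^M$ is an affine function with coefficients bounded by $2Q$, plus the remainder
\begin{equation}\label{eq remainder}
\int_{\{o_F>0\}}a_j\,\sigma(\theta(x))\d(\nu-\hat\nu).
\end{equation}
Call $j$ \emph{exceptional} for $F$ if $\int a_j^2o_F^2\d\nu>M/\zeta$. By \eqref{eq variance} and \eqref{eq scales}, these integrals sum to at most $N\zeta^3$ for a root, and to at most $N\zeta^{-3}$ for $F\in\Cc_-$. Thus a root has at most $\zeta^5$ exceptional labels, and a member of $\Cc_-$ has none.

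The integrand in \eqref{eq remainder} is bounded by $Q\rho_I=N\zeta/(Q\ell^2)\le N\zeta\tau\le M/\zeta$. For non-exceptional $j$ and fixed $x\in F^*$, Bernstein's inequality shows that \eqref{eq remainder} exceeds $\frac1{32}$ in modulus with probability at most $2e^{-c\zeta}$. For $F\in\Cc_i$ with $0\le i\le I$, Chernoff's bound and \eqref{eq variance} show that
\begin{equation}\label{eq empirical variance}
\int o_F^2\d\hat\nu\le2\rho_i^3
\end{equation}
fails with probability at most $e^{-M\rho_i/3}\le e^{-\zeta/3}$. There are at most $Q^C$ triples $(F,j,x)$ with $x\in\Gamma$, while $\zeta\ge Q^c$. We can therefore fix a sample for which none of these failures occurs.

{\bf Step 2: A finite record.} We record the following data about $h$.
\begin{itemize}
\item The sizes of the families, the root and parent relations, and the sets $\Gamma\cap F$. Ellipsoids cut out at most $|\Gamma|^C$ subsets of $\Gamma$ by Sauer's lemma, so this takes $C\rho_-^{-d}\log Q$ bits.
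\item The lists. Those of the roots take $C2^{-I}N\log Q$ bits. Every other list is specified as a subset of the union of the lists of its parents, which takes $C\sum_i2^{-i}N\le CN$ bits in total.
\item The parameters $\theta_1,\dots,\theta_M$, rounded to accuracy $Q^{-2}$. This takes $CM\log Q$ bits.
\item For each root $E$, its exceptional labels, and for each $j\in S(E)$ the affine part of $h_j-h^M_j$, rounded to accuracy $1/Q$. If $j$ is not exceptional, we use the affine part on $E^*$. Otherwise we use the affine parts on all members of $\Cc_-$ with root $E$. This takes $C(2^{-I}N+\zeta^5\rho_-^{-d})\log Q$ bits.
\end{itemize}
Since $K\ge\zeta^{8d}$, we have $\zeta^5\rho_-^{-d}=N\zeta^{d+5}/K\le N/\zeta$. By \eqref{eq room}, there are at most $e^{CN}$ records. Every list is contained in the list of its root. Hence the record determines $U$, and it determines $h-h^M$ on $U$ up to an error of $\frac1{32}+C/Q$.

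{\bf Step 3: The output weights.} Fix a record and one function which produces it, together with its ellipsoids and its parameters $\theta_l$. For $\xi\in\R^{M\times k}$ and a small constant $c_0$, set
\[
W_j^\xi(x)=c_0\,M^{-1/2}\ell^{-3/2}\sum_{l=1}^M\xi_{lj}\,\sigma(\theta_l(x)).
\]
For \emph{every} $h$ with this record, $\|h^M-W^\xi\|_\infty\le C/Q$ for some $\xi$ with $|\xi|^2\le Q^2\ell^3/c_0^2=N/c_0^2$. We claim that these functions $W^\xi$ have a $\frac1{16}$-net on $U$ of cardinality at most $e^{CN}$.

Give $\xi$ the standard Gaussian law $\mathbb G$. On $F^*$, write $W_j^\xi=\alpha_{F,j}+r_{F,j}$, where $r_{F,j}$ collects the neurons with $o_F(\theta_l)>0$ and $\alpha_{F,j}$ is affine. Both parts are linear in $\xi$. Apply the contraction principle conditionally on the $|\xi_{lj}|$. The affine functions with the norm $\|\cdot\|_{F^*}$ form a space which is $\sqrt{d+1}$-isomorphic to a Hilbert space, so \eqref{eq empirical variance} gives
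\begin{equation}\label{eq gaussian}
\E\|r_{F,j}\|_{F^*}\le Cc_0\,\ell^{-3/2}\Big(\int o_F^2\d\hat\nu\Big)^{1/2}\le Cc_0\,\omega^{3i/2}\qquad\text{for }F\in\Cc_i .
\end{equation}
Let $\eta_i=(18d)^{-i}/128$. For all $F\in\Cc_i$ with $0\le i\le I$ and all $j\in S(F)$, impose the conditions
\begin{enumerate}
\item[(a)] $\|\alpha_{F,j}\|_F\le\eta_I$ if $i=I$;
\item[(b)] $\|\alpha_{F,j}-\alpha_{F',j}\|_F\le\eta_i$ if $i<I$, where $F'$ is a fixed parent with $j\in S(F')$;
\item[(c)] $\|r_{F,j}\|_F\le\frac1{64}$ if $i=0$.
\end{enumerate}
Let $\mathcal K$ be the set of $\xi$ which satisfy all of them. An affine function obeys $\|\alpha\|_{E^*}\le9d\,\|\alpha\|_E$. By descending induction, $\|\alpha_{F,j}\|_F\le\eta_i+18d\,\eta_{i+1}=2\eta_i$ for $\xi\in\mathcal K$. Hence $|W^\xi|\le\frac1{32}$ on $U$ for these $\xi$.

A centered Gaussian vector $g$ in a normed space of dimension $d+1$ satisfies $\|g\|\le\eta$ with probability at least $\frac12(1+4\E\|g\|/\eta)^{-d-1}$. To see this, cover the ball of radius $2\E\|g\|$ by balls of radius $\eta$ and use Anderson's inequality. In (a), the expected norm is at most $C\ell^{-3/2}$, so each condition has probability at least $Q^{-C}$. In (b), we have $\alpha_{F,j}-\alpha_{F',j}=r_{F',j}-r_{F,j}$ on $F$, so \eqref{eq gaussian} gives probability at least $e^{-C(i+1)}$. In (c), the probability is at least $\frac12$ if $c_0$ is small.

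By the Gaussian correlation inequality \cite{Royen}, the Gaussian measure of an intersection of closed, convex, origin-symmetric sets is at least the product of their measures. There are at most $C2^{-i}N$ pairs $(F,j)$ at level $i$. Therefore
\[
-\log\mathbb G(\mathcal K)\le CN\Big(2^{-I}\log Q+\sum_{i\ge0}2^{-i}(i+1)\Big)\le CN.
\]
Suppose that a family of vectors with $|\xi|^2\le N/c_0^2$ gives functions at mutual distance greater than $\frac1{16}$ on $U$. Then the sets $\xi+\mathcal K$ are disjoint. By symmetry and Jensen's inequality, each has measure at least $e^{-|\xi|^2/2}\,\mathbb G(\mathcal K)\ge e^{-CN}$. A maximal such family is the net we claimed.

{\bf Step 4: Conclusion.} We have found at most $e^{CN}$ pairs $(U,\tilde h)$ such that every $h$ is within $\frac18$ of some $\tilde h$ on its own set $U$. Let $Z$ consist of the $(x,y)\in X\times Y$ for which, with $x'=\pi(x)$ and $S=\{j:(x',j)\in U\}$,
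\[
y\in S\qquad\text{and}\qquad\tilde h_y(x')\ge\tilde h_j(x')+\tfrac12\quad\text{for all }j\in S\setminus\{y\}.
\]
The set $S$ is $\frac18$-complete at $x'$. Passing from $x$ to $x'$ changes differences of components of $h$ by at most $2Q^{-2}\le\eps_I\le\frac18$.

If $\gamma_h(x,y)\ge1$, then $y$ is the only $\frac18$-good label at $x'$. Completeness gives $y\in S$. Also $\tilde h_y(x')-\tilde h_j(x')\ge\frac58$ for all other $j\in S$, so $(x,y)\in Z$.

If $\gamma_h(x,y)\le0$, then a label other than $y$ is $\eps_I$-good at $x'$. By completeness, $S$ contains a $\frac18$-good label $j\ne y$. Thus either $y\notin S$ or $\tilde h_y(x')-\tilde h_j(x')\le\frac38$, so $(x,y)\notin Z$.
\end{proof}

\section{A priori estimates}\label{section a priori}

Let $\P$ have complexity at most $Q$, let $\P_n$ be the empirical measure of $n$ iid samples, and let $\delta\in(0,1)$. For a finite family $\mathcal F$ of $[0,1]$-valued functions, the multiplicative Chernoff bound shows that with probability at least $1-\delta$,
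\begin{equation}\label{eq chernoff}
\int f\d\P\le2\int f\d\P_n+\frac{8\log(|\mathcal F|/\delta)}n\qquad\text{for all }f\in\mathcal F.
\end{equation}

\begin{corollary}[Margin bound]\label{corollary margin}
Let $Q'\ge Q$. With probability at least $1-\delta$, all $h\in\B_{Q'}^k$ satisfy
\[
\P(\gamma_h\le0)\le2\,\P_n(\gamma_h<1)+C\,\frac{D(k,Q')+\log(1/\delta)}n .
\]
\end{corollary}

\begin{proof}
Let $Y$ be the set of labels of positive probability, and apply \eqref{eq components} to $h^*$. At most $4Q^2$ labels have $q_j\ge\frac12$. Any two of the other components differ by less than $1$ on $X$, so at most one of these labels lies in $Y$. Thus $|Y|\le5Q^2$. Apply \eqref{eq chernoff} to the complements of the sets which Theorem \ref{theorem counting} provides for $\B^k_{Q'}$.
\end{proof}

Let $L(z,y)=\log\sum_je^{z_j-z_y}$ be the cross-entropy loss, and $\Risk(h)=\int L(h(x),y)\d\P$. For a network $h(x)=\frac1m\sum_{l=1}^ma_l\,\sigma(w_l^Tx+b_l)$, consider
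\begin{equation}\label{eq functional}
\int L(h(x),y)\d\P_n+\Big(\frac\lambda m\sum_{l=1}^m|a_l|\,\big(|w_l|_{\ell^1}+|b_l|\big)\Big)^s,\qquad s\in\{1,2\},\quad0<\lambda\le1.
\end{equation}
For $\lambda=m^{-1/2}$, these are the two functionals of \cite[Section 3]{EW}. Minimizers exist, since the inner weights can be normalized and the functional is then coercive. Let $\hat h$ be any minimizer, and put
\[
\mu=\log(2k/\lambda^2),\qquad Q_\lambda=\mu Q.
\]

\begin{lemma}[Functions of low risk]\label{lemma competitor}
If $m\ge256(d+1)Q^2$, then almost surely $\hat h\in\B^k_{4Q_\lambda}$ and $\int L(\hat h(x),y)\d\P_n\le2(2\lambda Q_\lambda)^s$. Consequently,
\begin{equation}\label{eq empirical margin}
\P_n(\gamma_{\hat h}<t)\le4e^t(2\lambda Q_\lambda)^s\qquad\text{for all }t\ge0.
\end{equation}
\end{lemma}

\begin{proof}
Lemma \ref{lemma approximation} gives a network within $\frac14$ of $h^*$. Multiplied by $2\mu$, it has margin at least $\mu$ on the data and path-norm at most $2Q_\lambda$. Its loss is at most $ke^{-\mu}\le\lambda^2\le(2\lambda Q_\lambda)^s$. The minimum of \eqref{eq functional} is therefore at most $2(2\lambda Q_\lambda)^s$, which gives the first two claims. A point with margin below $t$ has loss at least $\log(1+e^{-t})\ge e^{-t}/2$, which gives the third.
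\end{proof}

That weak regularization favors large margins is well known, see e.g.\ \cite{WLLM}. Here it makes the margin comparable to $\mu$, so that the logarithm in $Q_\lambda$ cancels. This yields our main result.

\begin{theorem}[A priori estimate: Optimal rate]\label{theorem main}
Let $\P$ have complexity at most $Q$, let $m\ge256(d+1)Q^2$ and $0<\lambda\le(kn)^{-4}$. With probability at least $1-\delta$, every minimizer $\hat h$ of \eqref{eq functional} satisfies
\[
\P(\gamma_{\hat h}\le0)\le\frac Cn\left(\min\left\{k^{\frac3{d+3}}\,Q^{\frac{2d}{d+3}},\ Q^{\frac{2d(d+2)}{d^2+2d+9}}\right\}+\log\frac1\delta\right).
\]
\end{theorem}

\begin{proof}
We may assume that $D(k,Q)\le n$. As $D(k,Q)\ge Q^{4/5}$, this gives $Q\le n^{5/4}\le\lambda^{-5/16}$. Moreover $e^\mu\le\lambda^{-3}$, so $\mu\le C\lambda^{-3/16}$ and $\lambda Q_\lambda\le C\lambda^{1/2}$. Taking $t=\mu/12$ in \eqref{eq empirical margin}, we find that
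\[
\P_n(\gamma_{\hat h}<t)\le C\lambda^{1/4}\le C/n .
\]
Now apply Corollary \ref{corollary margin} to $\hat h/t\in\B^k_{48Q}$, and note that $D(k,48Q)\le48^2D(k,Q)$.
\end{proof}

Together with Theorem \ref{theorem lower}, this proves \eqref{eq rate}. At the price of logarithms, we can allow any $\lambda$ and also control the unbounded loss.

\begin{theorem}[A priori estimates: General penalty and cross-entropy risk]\label{theorem risk}
Let $\P$ have complexity at most $Q$, let $m\ge256(d+1)Q^2$ and $0<\lambda\le1$. Each of the following holds with probability at least $1-\delta$:
\begin{align*}
\P(\gamma_{\hat h}\le0)&\le C\left[(\lambda Q_\lambda)^s+\frac{D(k,Q_\lambda)+\log(2/\delta)}n\right],\\
\Risk(\hat h)&\le C\left[(\lambda Q_\lambda)^s+\frac{k^{\frac3{d+3}}\,\psi(Q_\lambda)+Q_\lambda\log(2/\delta)}n\right].
\end{align*}
Here $\psi(t)=t^{2d/(d+3)}$ for $d\ge4$, $\psi(t)=t\log(2t)$ for $d=3$, and $\psi(t)=t$ for $d=2$.
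\end{theorem}

\begin{proof}
The first estimate follows from Corollary \ref{corollary margin} and \eqref{eq empirical margin} with $t=1$.

For the second, set $T=4Q_\lambda$ and write $L_h=L(h(x),y)$. If $\|h-h'\|_\infty\le\eps$, then $|L_h-L_{h'}|\le2\eps$ and $L_h\le e^{2\eps}L_{h'}$. For $h\in\B_T^k$ we have $L_h\le\log k+2T\le3T$, so
\[
L_h\le\min\{L_h,1\}+\sum_tt\,1_{\{L_h>t\}},
\]
where $t$ runs over the powers of two in $[1,3T]$. To the first term, apply \eqref{eq chernoff} on a $\frac18$-net from Lemma \ref{lemma net}, with failure probability $\delta/2$. Its expectation is then at most
\[
C\int L_h\d\P_n+C\,\frac{k^{1-p/2}T^p+\log(2/\delta)}n .
\]
For each $t$, apply \eqref{eq chernoff} to the sets $\{L_{h'}>3t/4\}$, with $h'$ in a $t/8$-net and failure probability $\delta t/(12T)$. These probabilities sum to at most $\delta/2$, and we obtain
\[
\P(L_h>t)\le2\,\P_n(L_h>t/2)+C\,\frac{k^{1-p/2}(T/t)^p+\log(2/\delta)}n .
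\]
Multiply by $t$ and sum. We have $\sum_tt\,1_{\{L_h>t/2\}}\le4L_h$, $\sum_tt\le6T$ and $\sum_tt\,(T/t)^p\le C\psi(T)$. Lemma \ref{lemma competitor} completes the proof.
\end{proof}

\begin{remark}
For the choice $\lambda=m^{-1/2}$ of \cite{EW}, the first term in Theorem \ref{theorem risk} is $(Q\log(2km)/\sqrt m)^s$. Up to the argument of the logarithm, this is the approximation term obtained there, while the statistical term now decays like $1/n$. The condition $m\geq CQ^2$ is also needed for the bounds of \cite{EW} to be small. If in addition $m\ge(kn)^8$, Theorem \ref{theorem main} applies to the estimators of \cite{EW} without any change.
\end{remark}

\begin{remark}
Since $\Risk(h)\ge\log2\cdot\P(\gamma_h\le0)$, Theorem \ref{theorem lower} also bounds the risk from below. For $d\ge4$, $k\le K(Q)$, $n\ge D(k,Q)$ and fixed $\delta\le 1/100$, the risk estimate with $\lambda=(kn)^{-4}$ is thus optimal up to logarithms. We do not claim that the risk estimate is optimal in the other regimes.
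\end{remark}

\section{Concluding Remarks}

For problems of finite complexity in Barron space, we have obtained
\begin{enumerate}
\item the exact order of the minimax classification error, in Theorems \ref{theorem lower} and \ref{theorem main},
\item fast rates for the cross-entropy risk and for general penalty parameters, in Theorem \ref{theorem risk}, and
\item a margin bound which applies to any network of controlled path-norm, however it was trained, in Corollary \ref{corollary margin}.
\end{enumerate}
In particular, additional classes make learning harder only until there are about $K(Q)$ of them. The joint dependence on the dimension remains open, as does the corresponding question for deeper networks.

\appendix
\section{Entropy of scalar Barron functions}

The exponent in the following lemma is that of Siegel and Xu \cite{SX}, who work in $L^2$. We need the uniform norm without logarithms and include a proof. It uses Matou\v sek's partial coloring method \cite{Mat}, which also underlies \cite{Siegel}, and the rounding argument of \cite{LSV}. We rely on two results.
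\begin{itemize}
\item \emph{Haussler's packing lemma} \cite{Haussler}, \cite[Chapter 5]{Mat}. Suppose that a set system has at most $Cn^d$ traces on any $n$ points. Then for any probability measure and $\eps\le1$, a subfamily whose pairwise symmetric differences have measure at least $\eps$ has at most $(C'/\eps)^d$ members.
\item \emph{Partial coloring} \cite[Theorem 4]{LM}. Let $v_l\in\R^n$ and $c_l\ge0$ with $\sum_le^{-c_l^2/16}\le n/16$, and let $\chi^0\in[-1,1]^n$. There is $\chi\in[-1,1]^n$ with at least $n/2$ coordinates equal to $\pm1$ and $|v_l^T(\chi-\chi^0)|\le c_l|v_l|$ for all $l$. Exact signs and countably many constraints follow from the cited version by compactness.
\end{itemize}

\begin{lemma}\label{lemma scalar}
For all $q,\eps>0$, the ball $\B_q^1$ has an $\eps$-net for $\|\cdot\|_X$ of log-cardinality at most $C(q/\eps)^p$.
\end{lemma}

\begin{proof}
We may assume that $q=1$ and $\eps<1$. Let $\alpha=\frac12+\frac1{2d}\le\frac34$.

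{\bf Step 1.} Consider functions $\phi_1,\dots,\phi_n:X\to[-1,1]$ of the form $a(\sigma(\theta)-\sigma(\theta'))$, with $a\in\R$ and $\theta,\theta'$ affine. We claim that $\|\sum\chi_l\phi_l\|_X\le Cn^{1-\alpha}$ for suitable signs $\chi_l$.

Whether $\phi_l(x)>t$ is decided by the signs of five affine functions of $x$. Hence the sets $\{(l,t)\in[n]\times[-1,1]:\phi_l(x)>t\}$, indexed by $x\in X$, satisfy the hypothesis of the packing lemma. Use it with the uniform measure. For each $i\geq0$, the vectors $(\phi_l(x))_{l\le n}$ then have a Euclidean net $\mathcal N_i$ of radius $C\sqrt n\,2^{-i/2}$ and cardinality at most $(C'2^i)^d$.

Bounded $n$ is trivial, so let $i_0\geq0$ be maximal with $(C'2^{i_0})^d\le n/32$. Apply partial coloring with threshold $0$ for the members of $\mathcal N_{i_0}$. For $i>i_0$, use the threshold $C\sqrt{i-i_0}$ for the difference between each member of $\mathcal N_i$ and its nearest point in $\mathcal N_{i-1}$. The thresholds are admissible if $C$ is large. Telescoping gives
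\[
\Big\|\sum_l(\chi_l-\chi_l^0)\phi_l\Big\|_X\le C\sqrt n\,2^{-i_0/2}\le Cn^{1-\alpha}.
\]
Start from $\chi^0=0$ and repeat on the coordinates which are not yet $\pm1$. Their number at least halves each time, so the claim follows.

{\bf Step 2.} Consider a finite combination of such functions with non-negative weights of sum at most $1$. If the weights are multiples of $2^{-t}$, at most $2^t$ of them are odd multiples. Change these by $2^{-t}\chi_l$, with signs from Step 1, reversed if necessary so that $\sum\chi_l\le0$. The new weights are non-negative multiples of $2^{1-t}$ with sum at most $1$, and the function changes by at most $C2^{-t\alpha}$.

Round down at a very fine scale and iterate. It follows that for each integer $t\ge0$, the weights of any such combination can be made multiples of $2^{-t}$, with error at most $C2^{-t\alpha}$. For a dictionary of size $n$, at most $\binom{n+2^t}{n}$ functions arise.

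{\bf Step 3.} Let $\Theta_j$ be a $2^{-j}$-net of $\Theta$ in $\ell^1$ with $|\Theta_j|\le C2^{jd}$, and let $\Theta_{-1}=\{0\}$. Let $\mathcal D_j$ consist of the functions $\pm2^{j-1}(\sigma(\theta)-\sigma(\theta'))$, where $\theta\in\Theta_j$ and $\theta'$ is a fixed nearest point in $\Theta_{j-1}$. Fix $i\ge0$. By telescoping, each $f\in\B_1^1$ is within $2^{-(d+1)i}$ of a sum $\sum_{j=0}^{(d+1)i}2^{1-j}f_j$, with $f_j$ in the convex hull of $\mathcal D_j$.

Apply Step 2 to $f_j$, with $t_j=di+4(i-j)$ for $j<i$ and $t_j=di-(j-i)$ for $j\ge i$. The total error is at most
\[
2^{-(d+1)i}+C\sum_j2^{-j-\alpha t_j}\le C2^{-i(1+\alpha d)}=C2^{-i(d+3)/2}.
\]
The logarithm of the number of resulting functions is at most
\[
C\sum_{j<i}2^{jd}(1+i-j)+C\sum_{j\ge i}2^{di-(j-i)}(1+j-i)\le C2^{di}.
\]
Choosing the smallest $i$ for which the error bound is at most $\eps$ proves the lemma.
\end{proof}

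\end{document}
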